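\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lp}{\lesssim_{\PP}}
\newcommand{\ve}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Detection boundaries for the rank of a \\ high-dimensional spot variance under leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small an eigenvalue of the spot variance of a $d$-dimensional continuous It\^o semimartingale can be detected at a given time $t$. As in the theory of the penalized realized variance (PRV) of Christensen, Nielsen and Podolskij, the spot variance is bounded and $1/2$-H\"older continuous in Frobenius norm, here in $L^p$ with $2<p<\infty$. Let $\delta$ be the resulting bound on its variation over one sampling interval. Suppose that the drift is small, and that neither the size of the spot variance nor the length of the sample is a binding constraint. Then the minimax boundary for testing a fixed rank is of order $\delta$ without leverage, whatever the dimension. With leverage, it is of order $\delta d^{1/4}$ for tests based on the increments after $t$, and a retuned PRV attains it. If earlier increments may also be used, it lies between $\delta d^{1/5}$ and $\delta(d\log d)^{1/5}$. Hence, leverage costs a power of the dimension, and the power depends on whether the past is observed. The lower bounds come from explicit models in which a factor is concealed, or imitated, through feedback from past returns. The bounds are non-asymptotic and extend to approximate factor models.
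\end{abstract}

\section{Introduction}

The rank of the spot variance $c_t$ of a vector of log-prices counts the sources of risk that are active at time $t$. It is harder to recover than the rank of the quadratic variation (QV), because only the increments close to $t$ are informative. When the number of assets $d$ is large, there may be far fewer such increments than assets.

\citet{CNP} proposed to estimate this rank with the penalized realized variance (PRV). Given observations of a process $Y$ at frequency $\Delta_n$, they form the realized variance (RV) over a window that starts at $t$,
\begin{equation}\label{eq:rv}
\widehat\Sigma_n(t;t+h_n)=\sum_{t<j\Delta_n\le t+h_n}(\Delta_j^nY)(\Delta_j^nY)^\top,\qquad \Delta_j^nY=Y_{j\Delta_n}-Y_{(j-1)\Delta_n}.
\end{equation}
The PRV $\hat c_n^\lambda(t)$ is obtained by soft-thresholding the eigenvalues of this matrix at $\lambda/2$ and dividing by $h_n$. Let $\nu_{c,2}$ and $\nu_{c,\infty}$ bound the trace and the spectral norm of $c$, let $\nu_{c,\psi}$ be its $1/2$-H\"older constant in Frobenius norm, and put $\delta=\nu_{c,\psi}\sqrt{\Delta_n}$. Their Theorem 3.2 shows, under arbitrary leverage, that the PRV finds all eigenvalues of $c_t$ above a level which at best has order
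\begin{equation}\label{eq:cnp}
(\nu_{c,2}\,\nu_{c,\infty}\,\delta^2)^{1/4}\sqrt{\log d}.
\end{equation}
They give a minimax lower bound for estimation of the QV, but none for the spot variance or its rank.

In fixed dimension, inference on the maximal rank of $c$ over an interval is developed by \citet{JLT} and \citet{JP}. \citet{RW} derive optimal detection rates under smoothness conditions on $c$, and \citet{Steck} treats a deterministic $c$ with an adapted drift. In high dimension, \citet{Koike} removes the logarithm from the concentration bound of \citet{CNP} when $\nu_{c,2}\asymp d\nu_{c,\infty}$ and counts weak factors in the QV. \citet{Liu} study the limiting spectral distribution of \eqref{eq:rv}. Detection limits for spikes in independent Gaussian samples are given by \citet{OMH} and \citet{CMW}, while \citet{Bien} study estimation of a drifting principal subspace. To our knowledge, these works leave open how far \eqref{eq:cnp} can be lowered, and whether leverage matters for the answer. By leverage we mean any dependence between the coefficients of $Y$ and its driving Brownian motion.

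In this paper, we answer both questions. In the simplest regime, the smallest $(k+1)$th eigenvalue that can be told apart from $\rank(c_t)\le k$, for fixed $k$, has the following order.
\begin{center}
\begin{tabular}{llll}
\hline
Model & Increments used & Lower bound & Upper bound\\
\hline
leverage & after $t$ & $\delta d^{1/4}$ & $\delta d^{1/4}$\\
leverage & all & $\delta d^{1/5}$ & $\delta(d\log d)^{1/5}$\\
no leverage & after $t$, or all & $\delta$ & $\delta$\\
\hline
\end{tabular}
\end{center}
The table assumes H\"older continuity in $L^p$ for a finite $p>2$, a small drift, and $\nu_{c,2}\ge\delta d^{3/4}$. Each entry must also be at most a small multiple of $\min\{\nu_{c,\infty},\nu_{c,\psi}\}$. The theorems cover all values of $\nu_{c,2}$, and null hypotheses under which the remaining eigenvalues are small rather than zero.

Our main contribution is the pair of lower bounds under leverage. For the exponent $1/5$, we construct two continuous martingales whose discrete increments have exactly the same law, although at time $t$ one has a factor and the other has zero variance. For the exponent $1/4$, a model with zero variance at $t$ builds a copy of the factor out of its own later returns. Both constructions start from the innovations representation of the Kalman filter \citep{Kailath} and are in the spirit of mimicking theorems \citep{Gyongy}. The difficulty is that the mimicking variance must obey the same H\"older condition as the original one.

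Section \ref{sec:frame} sets up the problem, states the lower bounds, and shows that a retuned PRV is optimal among procedures that use the increments after $t$. Section \ref{sec:past} introduces a test that exploits the past. Section \ref{sec:nolev} treats models without leverage and compares the rates, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\subsection*{Notation}

The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. We write $\|A\|_2$ for the Frobenius (or Euclidean) norm, $\|A\|_\infty=s_1(A)$, and $\|A\|_{L^r}=\E[\|A\|_2^r]^{1/r}$. Projections are orthogonal. We fix an integer $k\ge0$, an exponent $p\in(2,\infty)$ and an error level $\alpha\in(0,1)$, and set $q=k+1$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(k,p,\alpha)$. For random variables, $\xi\lp\xi'$ means that for each $\alpha'>0$ there is a $C=C(k,p,\alpha')$ with $\PP(\xi>C\xi')\le\alpha'$.

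\section{Theoretical framework}\label{sec:frame}

On a filtered probability space, let
\[
\dd Y_s=\mu_s\,\dd s+\sigma_s\,\dd W_s,\qquad c_s=\sigma_s\sigma_s^\top,\qquad s\in[0,1],
\]
where $W$ is a $d$-dimensional Brownian motion, $\mu$ is progressively measurable, and $\sigma$ is predictable with values in $\mathbb R^{d\times d}$. Throughout, $\Delta_n=1/n$, $d\ge\max\{2,q\}$, and $t\in[1/3,2/3]$ is a sampling time.

\medskip\noindent\textbf{Assumption (A):} Almost surely, $\|\mu_s\|_2^2\le\nu_\mu$, $\tr(c_s)\le\nu_{c,2}$ and $\|c_s\|_\infty\le\nu_{c,\infty}$ for all $s$, where $\nu_{c,\infty}\le\nu_{c,2}$.

\medskip\noindent\textbf{Assumption (B):} The process $c$ is continuous and $\|c_s-c_{s'}\|_{L^p}\le\nu_{c,\psi}|s-s'|^{1/2}$ for all $s,s'$.

\medskip\noindent These are the boundedness and smoothness conditions of \citet{CNP}, with Orlicz function $\psi(x)=x^p$. All four bounds may depend on $d$ and $n$. We set $\delta=\nu_{c,\psi}\sqrt{\Delta_n}$ and always suppose that the drift is small, in the sense that
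\[
\nu_\mu\Delta_n\le\delta .
\]
Let $\mathcal P$ be the class of models satisfying (A) and (B). Let $\mathcal P_0$ be the subclass in which $(\mu,\sigma)$ is independent of $W$.

A test $\phi$ is a $\{0,1\}$-valued function of $(\Delta_j^nY)_{j\le n}$. It is a \emph{forward} test if, like \eqref{eq:rv}, it only uses increments with $j>nt$. For a tolerance $\eta\ge0$, we test $s_{k+1}(c_t)\le\eta$ against $s_{k+1}(c_t)\ge\ve$. Since $c_t$ is random, the risk over a class $\mathcal Q$ is defined as
\[
\mathcal R(\phi,\ve;\mathcal Q)=\sup_{\mathcal Q}\PP\bigl(\phi=1,\ s_{k+1}(c_t)\le\eta\bigr)+\sup_{\mathcal Q}\PP\bigl(\phi=0,\ s_{k+1}(c_t)\ge\ve\bigr).
\]
With $\eta=0$ the null hypothesis is $\rank(c_t)\le k$, while $\eta>0$ allows for idiosyncratic risk. As in \citet{CNP}, the rank at other times is not restricted.

Lower bounds on $\mathcal R$ apply to rank estimators. Suppose that, with probability $1-\alpha'$, an estimator $\hat r$ lies between the numbers of eigenvalues of $c_t$ that are at least $\overline\ve$ and at least $\underline\ve$, which is the form of Theorem 3.2 in \citet{CNP}. If $\underline\ve>\eta$, then $1_{\{\hat r>k\}}$ has risk at most $2\alpha'$ at $\ve=\overline\ve$.

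The rates under leverage are values of the function
\begin{equation}\label{eq:rate}
\ve_n(x)=\eta+\delta+\min\bigl\{\delta x+(d\eta\delta^2)^{1/3},\ (\nu_{c,2}\delta^2)^{1/3}\bigr\}.
\end{equation}

\subsection{Lower bounds}

It is convenient to state the constructions in units where $t=0$ and $\Delta_n=\delta=1$. A \emph{$K$-regular model} is a continuous It\^o process without drift, indexed by $\mathbb R$ and observed through its increments between integer times, whose spot variance is continuous and satisfies $\|c_s-c_{s'}\|_{L^p}\le K|s-s'|^{1/2}$. Two such models, with spot variances $c^0$ and $c^1$, form an \emph{$(N,K)$-pair} if, in model $i\in\{0,1\}$ and with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:pair}
\sup_s\|c_s^i\|_\infty\le KN,\qquad \sup_s\tr(c_s^i)\le KN^3,\qquad\text{and, if $i=1$,}\quad\|c_0^1\|_\infty\ge N/K .
\end{equation}

\begin{proposition}\label{prop:hide}
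There is a constant $K$ such that, for every integer $N\ge1$, there exist $(N,K)$-pairs whose two sequences of increments have the same law:
\begin{itemize}
\item[(i)] in dimension $D=N^5$, with $c_0^0=0$;
\item[(ii)] in every dimension $D\ge N^2$, with $c_0^0=(N^3/D)I_D$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:copy}
There is a constant $K$ such that, for every integer $N\ge1$, there exists an $(N,K)$-pair in dimension $D=N^4$ with $c_0^0=0$, for which the laws of the increments after time $0$ are within total variation distance $\alpha/2$.
\end{proposition}

The exponents have an informal explanation. A factor of size $N$ can appear or vanish in $N^2$ steps. An isotropic component that is zero at time $0$ can have trace $\sqrt{Dj}$ at distance $j$. In its presence, one increment reveals a fraction $N/\sqrt{Dj}$ of the squared length of the factor loading. The revealed part is a linear combination of earlier returns, so a model without the factor can reproduce it by feedback. After $j$ steps this copy has variance $N^2\sqrt{j/D}$, whereas smoothness permits $\sqrt j$. This gives $D=N^4$.

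If the past is observed, the revealed part must be of order one when time $0$ is reached. We therefore let the true loading discard each revealed piece within $N$ steps. What is left has variance $N^2\sqrt{N/D}$, which gives $D=N^5$.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ such that the following hold for all $\eta\ge0$.
\begin{itemize}
\item[(i)] If $\ve\le\kappa\min\{\ve_n(d^{1/4}),\nu_{c,\infty}\}$, then $\mathcal R(\phi,\ve;\mathcal P)\ge1-\alpha$ for every forward test $\phi$.
\item[(ii)] If $\ve\le\kappa\min\{\ve_n(d^{1/5}),\nu_{c,\infty}\}$, then $\mathcal R(\phi,\ve;\mathcal P)\ge1-\alpha$ for every test $\phi$.
\end{itemize}
\end{theorem}

The cap at $\nu_{c,\infty}$ is unavoidable, since the alternative is empty beyond it. No drift is used in the proof. The theorem also holds for $\psi(x)=x^2$, which defines a larger class.

\subsection{Minimax optimality of the PRV among forward tests}

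The PRV attains the first lower bound once its window and penalty are tuned for detection.

\begin{theorem}\label{thm:prv}
Let $\ve_*=\ve_n(d^{1/4})$. There are constants $\gamma$ and $C$ such that, if $C\ve_*\le\nu_{c,\psi}$ and
\[
h_n=\bigl(\lceil\ve_*^2/\delta^2\rceil+k\bigr)\Delta_n,\qquad \lambda=\gamma h_n\ve_*,
\]
then the test $\phi$ that rejects when $\rank(\hat c_n^\lambda(t))>k$ satisfies $\mathcal R(\phi,C\ve_*;\mathcal P)\le\alpha$.
\end{theorem}

The condition $C\ve_*\le\nu_{c,\psi}$ ensures that the window fits in the sample. In contrast to \eqref{eq:cnp}, the rate involves neither $\nu_{c,\infty}$ nor a logarithm. When $\eta=0$ and $\nu_{c,2}\ge\delta d^{3/4}$, the window contains about $\sqrt d$ increments, however large $n$ is.

\section{Detection with past increments}\label{sec:past}

Past returns can be used to select a subspace before time $t$. On a subspace of dimension $D$, the trace of $c$ changes by at most the order $\delta\sqrt D$ in one step, regardless of leverage. It therefore pays to find a small subspace that retains part of the factor. We do so by halving the dimension repeatedly as $t$ approaches. The use of successive blocks is reminiscent of the block power method (see, e.g., \citealp{HP}).

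Put $\ve_*=\ve_n((d\log d)^{1/5})$, $N=\ve_*/\delta$, and
\begin{equation}\label{eq:X}
X_j=\Delta_{nt+j}^nY/\sqrt{\delta\Delta_n}.
\end{equation}
Let $J\ge0$ be the smallest integer with $2^J\ge N^6/d$, and set $m_i=2q2^i$. For $0\le i\le J$, let $X^{(i)}$ be the matrix with columns $X_j$, $-2m_i<j\le-m_i$. Starting from $\Pi_{J+1}=I_d$, define
\[
\Pi_i=\text{the projection onto the column space of }\Pi_{i+1}X^{(i)},\qquad i=J,\dots,0 .
\]
The projections are then applied to $X^+=(X_1,\dots,X_q)$, and the statistic is
\begin{equation}\label{eq:S}
S=\max_{0\le i\le J+1}\frac{s_q(\Pi_iX^+)^2}{\theta_i},\qquad\text{where $\theta_i=m_i$ for $i\le J$ and $\theta_{J+1}=N^3$.}
\end{equation}

\begin{theorem}\label{thm:past}
There are constants $\gamma$ and $C$ such that the following holds if $C\ve_*\le\nu_{c,\psi}$. Let $\phi$ be the test of Theorem \ref{thm:prv} if $\ve_n(d^{1/4})\le2\ve_*$, and let $\phi=1_{\{S>\gamma\}}$ otherwise. Then $\mathcal R(\phi,C\ve_*;\mathcal P)\le\alpha$.
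\end{theorem}

This matches Theorem \ref{thm:lower}(ii) up to a factor $(\log d)^{1/5}$. In the regime of the introductory table and for large $d$, the past together with $k+1$ future increments thus detects eigenvalues that cannot be detected from the entire future.

\section{The role of leverage}\label{sec:nolev}

Without leverage, distinct increments are conditionally independent. We can then use inner products between two subsamples, which is the cross-data-matrix idea of \citet{YA}. Define
\[
\ve_n^0=\eta+\delta+\bigl(\min\{d\eta,\nu_{c,2}\}\,\eta\,\delta^2\bigr)^{1/4}.
\]
With $N=\ve_n^0/\delta$ and $m=\lceil N^2\rceil+2q$, put $X=(X_1,\dots,X_m)$ and $X'=(X_{m+1},\dots,X_{2m})$.

\begin{theorem}\label{thm:nolev}
There are positive constants $\kappa$, $\gamma$ and $C$ such that the following hold.
\begin{itemize}
\item[(i)] If $\ve\le\kappa\min\{\ve_n^0,\nu_{c,\infty}\}$, then $\mathcal R(\phi,\ve;\mathcal P_0)\ge1-\alpha$ for every test $\phi$.
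\item[(ii)] If $C\ve_n^0\le\nu_{c,\psi}$, then the forward test $\phi$ that rejects when $s_q(X^\top X')>\gamma mN$ satisfies $\mathcal R(\phi,C\ve_n^0;\mathcal P_0)\le\alpha$.
\end{itemize}
\end{theorem}

For $\eta=0$ the boundary is $\delta$, so the powers of $d$ in Theorem \ref{thm:lower} are entirely due to leverage. Two examples compare the rates.

\begin{example}[Exact rank]
Let $\eta=0$, $\nu_{c,2}\asymp d$ and $\nu_{c,\infty}\asymp\nu_{c,\psi}\asymp1$. The level \eqref{eq:cnp} tends to zero only if $d\log^2d=o(n)$. The forward boundary $d^{1/4}n^{-1/2}$ does so if and only if $d=o(n^2)$. With all increments, $d\log d=o(n^{5/2})$ is sufficient and $d=o(n^{5/2})$ is necessary. Without leverage there is no restriction on $d$.
\end{example}

\begin{example}[Approximate factor model]
Bounded idiosyncratic variance and pervasive factors with stochastic volatility correspond to $\eta\asymp1$ and $\nu_{c,2}\asymp\nu_{c,\infty}\asymp\nu_{c,\psi}\asymp d$. Let $d\asymp n$. Then \eqref{eq:cnp} has order $d^{3/4}\sqrt{\log d}$. Under leverage the boundary has exact order $d^{2/3}$, and the PRV of Theorem \ref{thm:prv} is rate optimal among all tests. Without leverage the boundary has order $d^{1/2}$.
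\end{example}

\section{Conclusion}\label{sec:concl}

For a fixed rank and H\"older continuity in $L^p$, we have located the limit of the spot rank guarantee of the PRV. Away from the degenerate ranges excluded in the theorems, the boundary is determined up to constants for forward tests and for models without leverage. For general tests under leverage a factor $(\log d)^{1/5}$ remains, and we do not know whether it is necessary. The lower bounds are worst-case statements, and we have not proved them under the sub-Gaussian version of Assumption (B). The tuning of the tests uses the constants of the class, so a data-driven choice is also left open.

\appendix
\section{Appendix of proofs}

We replace $Y$ by $(Y_{t+s\Delta_n}-Y_t)/\sqrt{\delta\Delta_n}$ and measure $\eta$ and $\ve$ in units of $\delta$. Then $t=0$, $\delta=1$, the time domain contains $[-n/3,n/3]$, and $X_j$ in \eqref{eq:X} is the increment over $\mathcal I_j=(j-1,j]$. With $T$ and $U\le T$ denoting the rescaled values of $\nu_{c,2}$ and $\nu_{c,\infty}$,
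\[
\|\mu_s\|_2\le1,\qquad\tr(c_s)\le T,\qquad\|c_s\|_\infty\le U,\qquad\|c_s-c_{s'}\|_{L^p}\le|s-s'|^{1/2}.
\]
Since $p>2$, the chaining bound in Kolmogorov's continuity theorem, whose constant does not depend on the dimension, gives
\begin{equation}\label{eq:kolm}
\|\omega(m)\|_{L^p}\lesssim\sqrt m,\qquad\text{where }\omega(m)=\sup_{|s|,|s'|\le2m}\|c_s-c_{s'}\|_2 .
\end{equation}
We also use that a non-zero centered Gaussian vector $\zeta$ satisfies
\begin{equation}\label{eq:ball}
\PP\bigl(\|\zeta\|_2^2\le x\,\E\|\zeta\|_2^2\bigr)\le2\sqrt x,\qquad x>0.
\end{equation}
Indeed, if $\E\|\zeta\|_2^2=1$ then $\E\exp(-\|\zeta\|_2^2/x)\le(1+2/x)^{-1/2}$, and Markov's inequality applies.

\subsection{The constructions}

Fix $N$ and $D$, put $m=N^2$, and let $\kappa_0\in(0,1]$ be a small constant. For a scalar Brownian motion $B$, set
\begin{equation}\label{eq:a}
a(s)=\kappa_0\sqrt N\,(1-|s|/m)_+,\qquad g_j=\int_{\mathcal I_j}a(s)\,\dd B_s .
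\end{equation}
Let $\chi(x)=2\sin(2\pi x)1_{[0,1/2]}(x)$, so that $\int\chi^2=1$. We call a random vector \emph{standard} if it is centered Gaussian with covariance $I_D/D$. Below, $v$ is a standard vector and $W$ is a $D$-dimensional Brownian motion. All primitive random elements are independent, and $\mathcal G$ is the $\sigma$-field generated by the scalar ones, that is, by all except $v$ and $W$.

\begin{lemma}\label{lem:filter}
Let $v$ and $z_j$, $j\ge j_0$, be independent standard vectors, independent of $\mathcal G$, and let $b_j>0$ be $\mathcal G$-measurable. Starting from $v_{j_0-1}=v$ and $P_{j_0-1}=1$, define
\begin{align}
r_j&=g_jv_{j-1}+\sqrt{b_j}\,z_j,& F_j&=g_j^2P_{j-1}+b_j,\label{eq:innov}\\
u_j&=g_jP_{j-1}r_j/F_j,& P_j&=\bigl(P_{j-1}-g_j^2P_{j-1}^2/F_j\bigr)_+,\label{eq:update}
\end{align}
and $v_j=v_{j-1}-u_j$. Given $\mathcal G$, the vectors $r_j/\sqrt{F_j}$ are independent and standard.
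\end{lemma}

\begin{proof}
Given $\mathcal G$, all vectors are jointly Gaussian. Suppose that $v_{j-1}$ has covariance $P_{j-1}I_D/D$ and is independent of $(r_i)_{i<j}$. Then $(r_j,v_j)$ is independent of $(r_i)_{i<j}$. Direct computation shows that $r_j$ and $v_j$ are uncorrelated, with covariances $F_jI_D/D$ and $P_jI_D/D$; the positive part in \eqref{eq:update} is inactive here. The claim follows by induction.
\end{proof}

In each of the four models below, the conclusion of the lemma holds, $u_j$ and $P_j$ are given by \eqref{eq:update}, and $F_j\ge\tau_j\equiv\int_{\mathcal I_j}\tau(s)\,\dd s$ for a deterministic function $\tau$. For deterministic $x_i$, the vector $\sum x_iu_i$ is therefore conditionally Gaussian with total variance at most $\sum x_i^2g_i^2/\tau_i$. Equivalence of Gaussian moments and Minkowski's inequality yield
\begin{equation}\label{eq:mom}
\Bigl\|\sum_ix_iu_i\Bigr\|_{L^{2p}}^2\lesssim\kappa_0^2N\sum_i\frac{x_i^2}{\tau_i}.
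\end{equation}
Here and below, $u_i=0$ for $i<j_0$, and implicit constants do not depend on $\kappa_0$. We pass from loadings to variances by
\begin{equation}\label{eq:outer}
\|\beta\beta^\top-\beta'\beta'^\top\|_{L^p}\le\bigl(\|\beta\|_{L^{2p}}+\|\beta'\|_{L^{2p}}\bigr)\|\beta-\beta'\|_{L^{2p}}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Take $\tau(s)=N^3\min\{1,\sqrt{|s|/N}\}$ in case (i) and $\tau\equiv N^3$ in case (ii). In both cases $s\mapsto\tau(s)I_D/D$ is $1/2$-H\"older with constant one in Frobenius norm. Since $1/\tau_i\lesssim N^{-3}(1+\sqrt{N/(|i|+1)})$,
\begin{equation}\label{eq:sumtau}
\sum_{x-N\le i\le x}\tau_i^{-1}\lesssim N^{-2}\qquad\text{for all }x\in\mathbb R.
\end{equation}
Let $j_0=-m+1$ and $w(x)=\min\{1,(1-x/N)_+\}$. In both models we write
\[
\ell_s=a(s)\sum_{i<j}w(s-i)u_i,\qquad s\in\mathcal I_j .
\]

\emph{Model 1.} Apply Lemma \ref{lem:filter} with $b_j=\tau_j$ and $\sqrt{b_j}z_j=\int_{\mathcal I_j}\sqrt{\tau(s)/D}\,\dd W_s$. Set
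\[
\dd Y^1_s=\beta_s\,\dd B_s+\sqrt{\tau(s)/D}\,\dd W_s,\qquad\beta_s=a(s)(v-y_s),\qquad y_s=\sum_i\bigl(1-w(s-i)\bigr)u_i .
\]
Only terms with $i<s$ contribute to $y_s$. Thus $\beta$ is continuous and adapted to the filtration generated by $v$ and the increments of $B$ and $W$. On $\mathcal I_j$ we have $\beta_s=a(s)v_{j-1}+\ell_s$, so
\begin{equation}\label{eq:same}
X_j=r_j+\int_{\mathcal I_j}\ell_s\,\dd B_s,\qquad j\ge j_0.
\end{equation}

\emph{Model 0.} The numbers $P_j$ and $F_j$ above are functions of $B$, and we keep them. On $\mathcal I_j$, let $\vartheta(s)=j-1+\int_0^{s-j+1}\chi^2$. This clock runs through $\mathcal I_j$ during the first half of that interval. In the filtration generated by the increments of $B_{\vartheta(\cdot)}$ and $W$, the variable $g_j$ is therefore known at time $j-1/2$. For $j\ge j_0$, define recursively
\[
\dd Y^0_s=\ell_{\vartheta(s)}\,\dd B_{\vartheta(s)}+\sqrt{\bigl(\tau(s)+g_j^2P_{j-1}\chi(j-s)^2\bigr)/D}\;\dd W_s,\qquad s\in\mathcal I_j,
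\]
where $r_j$ is now the increment of the second term over $\mathcal I_j$ and $u_j$ is given by \eqref{eq:update}. The coefficients are adapted, because $\chi(j-s)=0$ on the first half of $\mathcal I_j$.

Given $B$, the $r_j$ are independent and Gaussian with covariance $F_jI_D/D$. Hence $(B,(r_j))$ has the same law as in Model 1, and \eqref{eq:same} holds again. Before time $-m$, both models consist of the term $\sqrt{\tau/D}\,\dd W$ alone. The two sequences of increments thus have the same law, and $c_0^0=\tau(0)I_D/D$.

\emph{Regularity.} Put $\tilde c^i_s=c^i_s-\tau(s)I_D/D$, which vanishes outside $(-m,m)$. On $\mathcal I_j$,
\[
\tilde c_s^0=\chi(s-j+1)^2\,\ell_{\vartheta(s)}\ell_{\vartheta(s)}^\top+g_j^2P_{j-1}\chi(j-s)^2I_D/D .
\]
The coefficients $a(s)w(s-i)$ are bounded by $\sqrt N$, are $2\sqrt N$-Lipschitz, and vanish on $\mathcal I_j$ if $i<j-N$. By \eqref{eq:mom} and \eqref{eq:sumtau}, $\|\ell_s\|_{L^{2p}}\lesssim1$ and $\|\ell_s-\ell_{s'}\|_{L^{2p}}\lesssim|s-s'|$ on $\mathcal I_j$. Moreover, $\|g_j^2I_D/D\|_{L^p}\lesssim N/\sqrt D\le1$. So $\tilde c^0$ is Lipschitz in $L^p$ on each interval. It is continuous and vanishes at the integers, whence
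\[
\|\tilde c_s^0-\tilde c^0_{s'}\|_{L^p}\lesssim\min\{1,|s-s'|\}\le|s-s'|^{1/2}.
\]
In Model 1, use $0\le w\le1$, \eqref{eq:mom} and \eqref{eq:sumtau} to get, for $s'<s$,
\begin{equation}\label{eq:y}
\|y_s-y_{s'}\|_{L^{2p}}^2\lesssim\kappa_0^2N\sum_i\frac{|w(s-i)-w(s'-i)|}{\tau_i}=\kappa_0^2\int_{s'}^s\sum_{x-N<i<x}\frac{\dd x}{\tau_i}\lesssim\kappa_0^2\,\frac{s-s'}m .
\end{equation}
As $y_{-m}=0$, we obtain $\|\beta_s\|_{L^{2p}}\lesssim\sqrt N$ and $\|\beta_s-\beta_{s'}\|_{L^{2p}}\lesssim\sqrt{N|s-s'|/m}$ on $[-m,m]$. By \eqref{eq:outer} and $m=N^2$, the process $\tilde c^1=\beta\beta^\top$ has a bounded H\"older constant.

\emph{The bounds \eqref{eq:pair}.} As in \eqref{eq:kolm}, $\sup_s\|\tilde c^i_s\|_2\lp N$. Also $\tau/D\le N$, which gives the first bound. The matrix $\tilde c_s^i$ is the sum of a positive semidefinite matrix of rank at most one and a non-negative multiple of $I_D$ with trace at most $4\sum_jg_j^2\lp N^3$. This gives the second. Finally, $\|c_0^1\|_\infty\ge\kappa_0^2N\|v-y_0\|_2^2$, and $\|y_0\|_{L^{2p}}\lesssim\kappa_0$ by \eqref{eq:y}. The third bound follows from \eqref{eq:ball} by taking first $\kappa_0$ small and then $K$ large.
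\end{proof}

In the next proof the revealed part of the loading is too large to be switched off at every integer. It has to be updated continuously, and we correct the resulting discrepancies in two other ways.

\begin{proof}[Proof of Proposition \ref{prop:copy}]
Let $j_0=1$ and $\tau(s)=N^2\sqrt{\min\{|s|,m\}}$. Let $\xi_1,\dots,\xi_m$ be independent with density $f(x)=2\sin^2(\pi x)$ on $[0,1]$, and put $\xi_j=0$ for other $j$. Both models contain the noise
\[
\dd\Xi_s=\sqrt{\bigl(\tau(s)+N^2\xi_j\chi(j-s)^2\bigr)/D}\;\dd W_s,\qquad s\in\mathcal I_j .
\]
Its increment over $\mathcal I_j$ is $\sqrt{b_j}z_j$, where $b_j=\tau_j+N^2\xi_j$ and the $z_j$ are independent standard vectors, independent of $\mathcal G$. The polynomial $h(x)=1-9x+18x^2-10x^3$ satisfies
\[
h(0)=1,\qquad h(1)=0,\qquad\int_0^1h(x)\,\dd x=\int_0^1xh(x)\,\dd x=0 .
\]
Write $\bar h=(\int_0^1h^2)^{1/2}$.

\emph{Model 1.} Define $r_j,F_j,u_j,P_j$ by Lemma \ref{lem:filter}. With a further scalar Brownian motion $B'$, let
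\[
\dd Y_s^1=a(s)v\,\dd B_s+\bar h\,a(j-1)\chi(j-s)u_{j-1}\,\dd B'_s+\dd\Xi_s,\qquad s\in\mathcal I_j .
\]
Since $v=v_{j-1}+\sum_{i<j}u_i$, we have
\begin{equation}\label{eq:same2}
X_j=r_j+g_j\sum_{i<j}u_i+e_ju_{j-1},\qquad j\ge1,
\end{equation}
where the $e_j$ are independent centered normal variables with standard deviations $\bar h\,a(j-1)$, independent of $(g,\xi)$.

\emph{Model 0.} Put $r_j=\sqrt{b_j}z_j$ and $F_j=b_j$, and define $u_j$ and $P_j$ by \eqref{eq:update} with $P_0=1$. Let $\dd Y_s^0=\beta_s\,\dd B_s+\dd\Xi_s$, where
\[
\beta_s=a(s)\sum_{i<j}u_i-a(j-1)h(s-j+1)u_{j-1},\qquad s\in\mathcal I_j .
\]
The boundary values of $h$ make $\beta$ continuous. It is adapted and vanishes outside $(1,m)$, so $c_0^0=0$. Equation \eqref{eq:same2} holds with $e_j=-a(j-1)\int_{\mathcal I_j}h(s-j+1)\,\dd B_s$. Because $a$ is affine on $\mathcal I_j$ and $h$ is orthogonal to affine functions, $(g,e,\xi)$ has the same law as in Model 1.

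\emph{Total variation.} By \eqref{eq:update} and \eqref{eq:same2}, $(X_j)_{j\ge1}$ is the same function of $(g,e,F)$ and $(r_j/\sqrt{F_j})$ in both models. The latter vectors are independent and standard, and independent of $(g,e,F)$. It suffices to compare the laws of $(g,e,F)$.

Given $(g,e,F_1,\dots,F_{j-1})$, the two laws of $F_j$ are that of $\tau_j+N^2\xi_j$ and its translate by $g_j^2P_{j-1}\le g_j^2$. Since $\int((\sqrt f)')^2=\pi^2$, the Hellinger affinity between $f$ and its translate by $x$ is at least $1-\pi^2x^2/2$. Integrating out $F_m,\dots,F_1$ in turn, the affinity between the two joint laws is at least
\[
\E\prod_{j=1}^m\Bigl(1-\frac{\pi^2g_j^4}{2N^4}\Bigr)_+\ge1-\frac{3\pi^2}2\kappa_0^4 .
\]
The total variation distance is thus at most $\sqrt3\pi\kappa_0^2$, which is below $\alpha/2$ for small $\kappa_0$.

\emph{Regularity.} Here $\tau_i\asymp N^2\sqrt i$ for $1\le i\le m$, so the right-hand side of \eqref{eq:mom} is at most of order $N^{-1}\sum x_i^2/\sqrt i$. As $\sqrt D=N^2$, the term $\tau I_D/D$ has H\"older constant one. The contributions of $\xi_j$ and of the $B'$-term to the spot variance are Lipschitz in $L^p$ with a bounded constant, and they vanish at the integers. Further, $|a(s)^2-a(s')^2|\lesssim|s-s'|^{1/2}$. It remains to treat $\beta\beta^\top$.

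Write $\beta_s=\sum_{i\ge1}f_i(s)u_i$. The function $f_i$ is continuous, vanishes up to time $i$, equals $a$ after time $i+1$, and has Lipschitz constant $\lesssim\sqrt N$ in between. Let $1\le s'<s\le m$, and let $l_i\le1$ be the length of $[s',s]\cap[i,i+1]$. Then $|f_i(s)-f_i(s')|\lesssim\sqrt N(l_i+(s-s')/m)$, and \eqref{eq:mom} gives
\[
\|\beta_s\|_{L^{2p}}^2\lesssim\sqrt s,\qquad\|\beta_s-\beta_{s'}\|_{L^{2p}}^2\lesssim\sum_{1\le i<s}\frac{l_i+(s-s')^2/m^2}{\sqrt i}\lesssim\frac{s-s'}{\sqrt s}.
\]
By \eqref{eq:outer}, $\beta\beta^\top$ has a bounded H\"older constant.

The first two bounds in \eqref{eq:pair} follow as in the preceding proof. The low-rank part now has rank at most two, and the additional isotropic part has trace at most $4N^2$. The third follows from $\|c_0^1\|_\infty\ge\kappa_0^2N\|v\|_2^2$ and \eqref{eq:ball}.
\end{proof}

\subsection{Lower bounds on the risk}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
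\emph{Reduction.} Let $0<N\le U$ and $K\ge1$. Suppose that two $K$-regular models in dimension $D\le d-k$ satisfy \eqref{eq:pair} with $KT$ in place of $KN^3$. Suppose also that $\|c_0^0\|_\infty\le\eta$, and that the increments available to the test are within total variation distance $\alpha/2$. We claim that the risk is at least $1-\alpha$ for $\ve\le N/(K(K+k))$.

Append $k$ independent Brownian coordinates with variance $N$ and $d-k-D$ zero coordinates, and divide the processes by $\sqrt{K+k}$. The H\"older constant is now at most one. On the events in \eqref{eq:pair}, the respective hypotheses hold and the spot variance stays in the closed convex set
\[
\{A\succeq0:\ \tr(A)\le T,\ \|A\|_\infty\le U\}.
\]
Write each process as $\int c_s^{1/2}\,\dd W_s$ on an extension of the space, and replace $c_s$ by its nearest point in this set in Frobenius norm. That map is $1$-Lipschitz, so the new models, restricted to the observation period, belong to $\mathcal P$. By locality of the stochastic integral, they coincide with the old ones on the events in \eqref{eq:pair}. The risk is therefore at least $1-\alpha/2-2(\alpha/4)$, as claimed. If $c$ is independent of $W$, the new models belong to $\mathcal P_0$.

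\emph{The four terms.} For $x\in\{d^{1/4},d^{1/5}\}$, the quantity $\min\{\ve_n(x),U\}$ is at most four times the largest of
\[
\min\{\eta,U\},\qquad\min\{1,U\},\qquad\min\{x,T^{1/3},U\},\qquad\min\{(d\eta)^{1/3},T^{1/3},U\}.
\]
The risk is non-increasing in $\ve$, so we may treat these separately.

If $\ve\le\min\{\eta,U\}/q$, a constant variance with $q$ eigenvalues equal to $\ve$ and the others zero satisfies both hypotheses. The risk is then at least one.

For the second term, take $D=1$, $N=\min\{1,U\}$, $c^1\equiv N$ and $c_s^0=N\min\{1,|s|/\kappa_0\}$. Only two increments differ in law, and their variance ratio is $1-\kappa_0/2$. The reduction applies for small $\kappa_0$, with $K=\kappa_0^{-1/2}$. So far only models in $\mathcal P_0$ have been used.

For the third term, note that $d-k\ge d/q$. In part (i), apply Proposition \ref{prop:copy} with $N=\lfloor\min\{(d-k)^{1/4},T^{1/3},U\}\rfloor$. In part (ii), apply Proposition \ref{prop:hide}(i) with exponent $1/5$ in place of $1/4$. If $N=0$, the second term suffices.

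For the last term, take $D=d-k$ and $N=\lfloor\min\{(D\eta)^{1/3},T^{1/3},U\}\rfloor$. We may assume $N\ge\max\{1,\eta\}$, as otherwise the first two terms suffice. Then $D\ge N^3/\eta\ge N^2$, and Proposition \ref{prop:hide}(ii) applies with $\|c_0^0\|_\infty=N^3/D\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nolev}(i)]
By the preceding proof, it remains to treat $N=\min\{(\min\{d\eta,T\}\eta)^{1/4},U\}$ when $N\ge\max\{1,\eta\}$. We use the second moment method for spiked covariances (cf. \citealp{CMW}). Put $D=\lceil N^4/(q\eta^2)\rceil$. Then $D\le d-k$ and $N^3/q\le D\eta\le2T$. Define $a$ and $g=(g_j)_{-m<j\le m}$ by \eqref{eq:a} with $m=\lceil N^2\rceil$, and take
\[
c^0_s=\eta I_D,\qquad c_s^1=\eta I_D+a(s)^2vv^\top,
\]
with $v$ independent of the driving Brownian motion. All requirements of the reduction are immediate, except for the bound in total variation.

Model 1 has the law of $\int a\,v\,\dd B+\sqrt\eta\,W$. Given $g$, the $D$ rows of $(X_j)_{-m<j\le m}$ are thus independent and centered Gaussian with covariance $\eta I_{2m}+gg^\top/D$. Replace $g$ by $\tilde g=g1_{\{\|g\|_2^2\le\kappa_0N^3\}}$, which by Markov's inequality changes the law by at most $4\kappa_0$. Let $\tilde g'$ be an independent copy, and suppose that $q\kappa_0\le1/2$, so that $|\langle\tilde g,\tilde g'\rangle|\le D\eta/2$. Under Model 0 the likelihood ratio has second moment
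\[
\E\Bigl(1-\frac{\langle\tilde g,\tilde g'\rangle^2}{D^2\eta^2}\Bigr)^{-D/2}\le\E\exp\Bigl(\frac{q\langle g,\tilde g'\rangle^2}{N^4}\Bigr)\le(1-2q\kappa_0^3)^{-1/2},
\]
because $\langle g,\tilde g'\rangle$ is conditionally centered normal with variance at most $\kappa_0^3N^4$. The total variation distance tends to zero with $\kappa_0$, which completes the proof.
\end{proof}

\subsection{Upper bounds on the risk}

We begin with three lemmas. The first uses the argument of \citet{PS}.

\begin{lemma}\label{lem:root}
Let $A$ and $A'$ be positive semidefinite and $E=A^{1/2}-A'^{1/2}$. Then $\|EA'^{1/2}\|_2\le\|A-A'\|_2$ and $\|E^2\|_2\le\|A-A'\|_2$. In particular, $\|E\|_\infty^2\le\|A-A'\|_2$, and $\|\Pi E\|_2^2\le\sqrt D\,\|A-A'\|_2$ for every projection $\Pi$ of rank at most $D$.
\end{lemma}

\begin{proof}
We have $A-A'=A^{1/2}E+EA'^{1/2}$, and the inner product of the two terms is $\tr(EA^{1/2}EA'^{1/2})\ge0$. This proves the first bound. If $x$ is a unit eigenvector of $E$ with eigenvalue $e$, then $|x^\top(A-A')x|=|e|\,x^\top(A^{1/2}+A'^{1/2})x\ge e^2$. Summing the squares over an eigenbasis proves the second. Finally, $\|\Pi E\|_2^2=\tr(\Pi E^2)\le\sqrt D\|E^2\|_2$.
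\end{proof}

By a polar decomposition of $\sigma$, we assume from now on that $\sigma_s=c_s^{1/2}$.

\begin{lemma}\label{lem:freeze}
Let $u$ be an integer with $[u,u+m]\subseteq[-2m,2m]$. Let $X$ and $Z$ be the $d\times m$ matrices of increments of $Y$ and $W$ over $(u,u+m]$, and put $H=X-c_u^{1/2}Z$. Let the matrix $A$ and the projection $\Pi$ be $\mathcal F_u$-measurable, with $\rank(\Pi)\le D$ and $D\ge1$. Then
\[
\|H\|_\infty^2\lp\min\{\sqrt{dm},T\}+m^{3/2},\qquad\|AZ\|_\infty^2\lp\|A\|_2^2+m\|A\|_\infty^2,\qquad\E\|\Pi H\|_2^2\lesssim m\sqrt{Dm}.
\]
\end{lemma}

\begin{proof}
Consider first a matrix $H'$ with columns $\int_{\mathcal I_j}\rho_s\,\dd W_s$, where $\rho$ is predictable with $\|\rho_s\|_2^2\le\tau$ and $\|\rho_s\|_\infty^2\le b$ for constants $\tau,b>0$. Regard a unit vector $y\in\mathbb R^m$ as a step function on $(u,u+m]$, and set
\[
M_s=\int_u^sy\rho\,\dd W,\qquad\theta(s)=\Bigl(2b\Bigl(1+\int_u^sy^2\Bigr)\Bigr)^{-1},\qquad L_s=\theta(s)\|M_s\|_2^2-\int_u^s\theta y^2\|\rho\|_2^2 .
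\]
Since $\theta'=-2by^2\theta^2$, It\^o's formula shows that the drift of $e^L$ is $2e^Ly^2\theta^2(\|\rho^\top M\|_2^2-b\|M\|_2^2)\le0$. Hence $\E e^{L_{u+m}}\le1$, which implies $\PP(\|H'y\|_2^2>2\tau+4bx)\le e^{-x}$. A union bound over a $1/2$-net of the unit sphere with at most $5^m$ points gives $\|H'\|_\infty^2\lp\tau+bm$.

As $Z$ is independent of $\mathcal F_u$, this proves the second claim. For the first, take $\rho_s=c_s^{1/2}-c_u^{1/2}$, replaced by zero when $\|c_s-c_u\|_2>C\sqrt m$. By \eqref{eq:kolm}, this replacement occurs with small probability if $C$ is large. By Lemma \ref{lem:root} and $\|\rho_s\|_2^2\le\tr(c_s)+\tr(c_u)$, we can take $b=C\sqrt m$ and $\tau=\min\{C\sqrt{dm},2T\}$. The drift contributes a matrix with squared Frobenius norm at most $m$. The third claim follows from the It\^o isometry and Lemma \ref{lem:root}.
\end{proof}

Write $\tail(A)=\sum_{j>k}s_j(A)^2$. Its square root is the Frobenius distance from $A$ to the matrices of rank at most $k$, and so is $1$-Lipschitz.

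\begin{lemma}\label{lem:gauss}
Let $Z$ be a $d\times m$ matrix of independent standard normal entries, and let $A$ and $A'$ be deterministic.
\begin{itemize}
\item[(i)] If $m\ge q$, then $\sqrt m\,s_q(A)\lp s_q(AZ)$. If $m\ge2q$, then $\sqrt m\,s_q(A)\lp s_q(AZ+A')$.
\item[(ii)] If $m=q$, then $\tail(A)\lp s_q(AZ)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $O$ contain the first $q$ left singular vectors of $A$. Then $s_q(AZ)\ge s_q(O^\top AZ)\ge s_q(A)s_q(G)$ for a $q\times m$ standard Gaussian matrix $G$. This matrix has rank $q$ almost surely, and $GG^\top/m\to I_q$ as $m\to\infty$. So $\sqrt m\lp s_q(G)$ uniformly in $m\ge q$. To remove $A'$, restrict $O^\top(AZ+A')$ to an $(m-q)$-dimensional subspace of the kernel of $O^\top A'$. This proves (i).

For (ii), $q\,s_q(AZ)^2$ is at least the smallest squared distance from a column of $AZ$ to the span of the other $k$ columns. Given those columns, such a squared distance is the squared norm of a centered Gaussian vector with total variance at least $\tail(A)$. Now apply \eqref{eq:ball}.
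\end{proof}

In each remaining proof, $N\ge1$ is the rate of the theorem in rescaled units, and the test rejects when a statistic $S$ exceeds a constant. We show that
\begin{equation}\label{eq:goal}
S\,1_{\{s_q(c_0)\le\eta\}}\lp1\qquad\text{and}\qquad s_q(c_0)\lp N(1+S)^2 .
\end{equation}
The risk bound follows by choosing first $\gamma$ and then $C$. The condition involving $\nu_{c,\psi}$ reads $CN\le\sqrt n$. All windows have length $\lesssim N^2$, so they fit in the sample for large $C$. We let $Q$ be the projection onto the last $d-k$ eigenvectors of $c_0$.

\begin{proof}[Proof of Theorem \ref{thm:prv}]
Apply Lemma \ref{lem:freeze} with $u=0$ and $m=\lceil N^2\rceil+k\asymp N^2$. The PRV has rank above $k$ exactly when $S=s_q(X)^2/(mN)$ exceeds $\gamma/2$. By \eqref{eq:rate}, either $T\le N^3$, or both $d\le N^4$ and $d\eta\le N^3$. In either case $\|H\|_\infty^2\lp mN$, and on $\{s_q(c_0)\le\eta\}$,
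\[
s_q(c_0^{1/2}Z)^2\le\|Qc_0^{1/2}Z\|_\infty^2\lp\min\{d\eta,T\}+m\eta\lesssim mN .
\]
On the other hand, $m\,s_q(c_0)\lp s_q(c_0^{1/2}Z)^2$ by Lemma \ref{lem:gauss}(i). Since $|s_q(X)-s_q(c_0^{1/2}Z)|\le\|H\|_\infty$, both parts of \eqref{eq:goal} follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:past}]
We may assume $\ve_n(d^{1/4})>2N$. Then the minimum in the definition of $N$ is attained by its first term, and $N<d^{1/4}$. With $M=2^J$, it follows that
\begin{equation}\label{eq:params}
d\eta\le N^3,\qquad\eta\le d^{-1/4},\qquad\sqrt{dM}\asymp N^3,\qquad M\le2N^2,\qquad J+1\lesssim\log d\le M/N .
\end{equation}
Block $i$ starts at time $t_i=-2m_i$, and $\Pi_{i+1}$ is $\mathcal F_{t_i}$-measurable. The ranges of the $\Pi_i$ are nested. Their dimensions are at most $D_i$, where $D_i=m_i$ for $i\le J$ and $D_{J+1}=d$. Write $\omega_i=\omega(m_i)$ and
\[
\Theta=\max_{0\le i\le J+1}\tail(\Pi_ic_0^{1/2})/\theta_i .
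\]

\emph{Step 1: the increments after time $0$.} Write $X^+=c_0^{1/2}Z+H$. By \eqref{eq:params}, $\sum_i(\sqrt{D_i}+D_i\eta)/\theta_i\lesssim1$. Lemma \ref{lem:freeze} therefore gives $\E\sum_i\|\Pi_iH\|_2^2/\theta_i\lesssim1$. Moreover, $s_q(\Pi_ic_0^{1/2}Z)^2\le\|\Pi_iQc_0^{1/2}Z\|_2^2$, whose conditional mean given $\mathcal F_0$ is at most $qD_i\eta$ on $\{s_q(c_0)\le\eta\}$. This proves the first part of \eqref{eq:goal}.

The index attaining $\Theta$ is $\mathcal F_0$-measurable, so Lemma \ref{lem:gauss}(ii) yields $\Theta\lp1+S$. Put $\varrho=s_q(c_{t_J})$. Since $|s_q(c_0)-\varrho|\le\omega_J\lp N$, it remains to prove that
\begin{equation}\label{eq:goal2}
\varrho\lp N(1+\Theta)^2 .
\end{equation}
We may argue on the event $\{\varrho\ge N\}$.

\emph{Step 2: the loadings move slowly.} Let $V$ contain the first $q$ eigenvectors of $c_{t_J}$, and set $\beta_s=c_s^{1/2}V$. For $s,s'\in[t_i,0]$ and $E=c_s^{1/2}-c_{s'}^{1/2}$, the inequality $\varrho VV^\top\preceq c_{t_J}$ and Lemma \ref{lem:root} give
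\begin{equation}\label{eq:slow}
\|\beta_s-\beta_{s'}\|_2^2\le\frac{\tr(E^2c_{s'})+\tr\bigl(E^2(c_{t_J}-c_{s'})\bigr)}{\varrho}\le\frac{2\omega_i\omega_J}N .
\end{equation}

\emph{Step 3: the first projection retains part of the loadings.} Let $X=X^{(J)}$ and $m=m_J\asymp M$. By Lemma \ref{lem:root}, $\tail(c_{t_J}^{1/2})\le2N^3\Theta+2\sqrt d\,\omega_J$. Apply Lemmas \ref{lem:freeze} and \ref{lem:gauss}(i) with $u=t_J$, and use \eqref{eq:params}. Outside an event of any prescribed probability, and with a corresponding constant $C_1$,
\[
s_q(V^\top X)\ge\sqrt{m\varrho}/C_1-C_1\sqrt{mN},\qquad\|(I_d-VV^\top)X\|_\infty^2\le C_1\bigl(m\varrho+N^3(1+\Theta)\bigr).
\]
Suppose that $\varrho\ge4C_1^4N$. For a unit vector $x\in\mathbb R^q$, there is then a $y$ with $V^\top Xy=x$ and $\|y\|_2^2\le4C_1^2/(m\varrho)$. The vector $Xy$ lies in the range of $\Pi_J$ and has inner product one with $Vx$. Hence, for a constant $C_2$,
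\[
\|\Pi_JVx\|_2^{-2}\le\|Xy\|_2^2\le1+4C_1^3\Bigl(1+\frac{N^3(1+\Theta)}{m\varrho}\Bigr)\le C_2(1+\Theta)\frac{N^2}M .
\]
The matrix $\beta_{t_J}$ equals $V$ times a diagonal matrix with entries at least $\sqrt\varrho$. We conclude that
\begin{equation}\label{eq:first}
\varrho\lp N+(1+\Theta)\frac{N^2}M\,s_q(\Pi_J\beta_{t_J})^2 .
\end{equation}

\emph{Step 4: the later projections lose little.} Fix $i<J$ and write $m=m_i$, $u=t_i$, $\Pi=\Pi_{i+1}$, $R_i=\Pi_{i+1}-\Pi_i$ and $A=\Pi c_u^{1/2}$. By Lemma \ref{lem:root},
\begin{equation}\label{eq:tailA}
\tail(A)/m\lesssim\Theta+\omega_i/\sqrt m .
\end{equation}
Choose an $\mathcal F_u$-measurable matrix $L$ with $\min\{d,2q\}$ orthonormal columns, whose span contains the columns of $V$ and the first $k$ right singular vectors of $A$. Then $\|A(I_d-LL^\top)\|_2^2\le\tail(A)$. Write $X^{(i)}=c_u^{1/2}Z+H$, and put
\[
G=Z^\top L,\qquad\Gamma_i=G^\top G/m,\qquad E_s=c_s^{1/2}-c_u^{1/2},\qquad\bar E=\frac1m\int_u^{u+m}E_s\,\dd s .
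\]
The entries of $G$ are independent and standard normal. We decompose
\begin{equation}\label{eq:regress}
\Pi X^{(i)}G/m=AL\Gamma_i+\Pi\bar EL+\mathcal E'+\mathcal E'',
\end{equation}
where $\mathcal E'=A(I_d-LL^\top)ZG/m$ and $\mathcal E''=\Pi HG/m-\Pi\bar EL$.

Given $\mathcal F_u$ and $G$, the matrix $\mathcal E'$ is centered Gaussian with total variance at most $\tail(A)\|G\|_2^2/m^2$. Thus $\|\mathcal E'\|_2^2\le\xi\tail(A)/m$ for a variable $\xi$ with $\E\xi^2\lesssim1$. Next, $m\mathcal E''$ is the sum over the block of the drift terms $(\int_{\mathcal I_j}\Pi\mu_s\,\dd s)Z_j^\top L$ and of the martingale differences
\[
\Bigl(\int_{\mathcal I_j}\Pi E_s\,\dd W_s\Bigr)Z_j^\top L-\int_{\mathcal I_j}\Pi E_sL\,\dd s ,
\]
where $Z_j$ is the increment of $W$ over $\mathcal I_j$. Each drift term has bounded $L^2$ norm. Each martingale difference has second moment $\lesssim m$. This follows from $\|\Pi E_s\|_2^2\le\sqrt{2m}\,\omega_i$, \eqref{eq:kolm}, the Cauchy--Schwarz inequality, and the dimension-free Burkholder--Davis--Gundy bound $\E\|\int\rho\,\dd W\|_2^4\lesssim\E(\int\|\rho\|_2^2)^2$. Hence $\E\|\mathcal E''\|_2^2\lesssim1$.

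By the definition of $\Pi_i$, we have $R_i\Pi X^{(i)}=0$. Multiply \eqref{eq:regress} by $R_i$ on the left and by $\Gamma_i^{-1}L^\top V$ on the right. Since $R_i\Pi=R_i$ and $LL^\top V=V$,
\[
-R_i\beta_u=R_i\bar EV+R_i\bigl(\bar EL(I-\Gamma_i)+\mathcal E'+\mathcal E''\bigr)\Gamma_i^{-1}L^\top V .
\]
Both $\bar EV$ and $\beta_0-\beta_u$ are bounded by \eqref{eq:slow}. Also, $\|\bar EL(I-\Gamma_i)\|_2^2\le\omega_i\|I-\Gamma_i\|_2^2$, which has bounded mean. Together with \eqref{eq:tailA}, this shows that
\[
\|R_i\beta_0\|_2^2\lesssim\frac{\omega_i\omega_J}N+(1+\Theta)\|\Gamma_i^{-1}\|_\infty^2\,\zeta_i,\qquad\text{where }\zeta_i\ge0\text{ and }\E\zeta_i\lesssim1 .
\]
Each $\Gamma_i$ is almost surely invertible and $\PP(\|\Gamma_i-I\|_\infty>1/2)\lesssim2^{-i}$, so $\max_i\|\Gamma_i^{-1}\|_\infty\lp1$. By \eqref{eq:kolm}, $\E\sum_i\omega_i\omega_J\lesssim M$. The $R_i$ have orthogonal ranges, and therefore
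\begin{equation}\label{eq:loss}
\|(\Pi_J-\Pi_0)\beta_0\|_2^2=\sum_{i<J}\|R_i\beta_0\|_2^2\lp\frac MN+(1+\Theta)J\lesssim(1+\Theta)\frac MN .
\end{equation}

\emph{Step 5: conclusion.} We have $s_q(\Pi_0\beta_0)^2\le\tail(\Pi_0c_0^{1/2})\le2q\Theta$. With \eqref{eq:slow} and \eqref{eq:loss}, this gives $s_q(\Pi_J\beta_{t_J})^2\lp(1+\Theta)M/N$. Inserting this bound into \eqref{eq:first} proves \eqref{eq:goal2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nolev}(ii)]
Here $S=s_q(X^\top X')/(mN)$ and $m\asymp N^2$. Given $(\mu,c)$, the increments are independent and Gaussian. We may thus write $X_j=\bar\mu_j+C_j^{1/2}Z_j$, where $\|\bar\mu_j\|_2\le1$, $C_j=\int_{\mathcal I_j}c_s\,\dd s$, and the $Z_j$ are independent $\mathcal N(0,I_d)$ vectors, independent of $(\mu,c)$. Define $\widetilde X$ and $\widetilde X'$ like $X$ and $X'$, with $c_0$ in place of each $C_j$.

Let $\omega=\omega(m)$. By Lemma \ref{lem:root}, the matrix
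\[
C_i^{1/2}C_j^{1/2}-c_0=C_i^{1/2}(C_j^{1/2}-C_i^{1/2})+(C_i-c_0)
\]
has Frobenius norm at most $2\omega$, and $\|C_j^{1/2}-c_0^{1/2}\|_\infty^2\le\omega$. Each entry of $X^\top X'-\widetilde X^\top\widetilde X'$ therefore has conditional second moment at most $4\omega^2+2\omega$. By \eqref{eq:kolm},
\begin{equation}\label{eq:cross}
\|X^\top X'-\widetilde X^\top\widetilde X'\|_2\lp mN .
\end{equation}

On $\{s_q(c_0)\le\eta\}$, the matrix $A=Qc_0$ satisfies $\|A\|_\infty\le\eta$ and $\|A\|_2^2\le\eta\min\{d\eta,T\}\le N^4$. We have $s_q(\widetilde X^\top\widetilde X')\le\|\widetilde X^\top Q\widetilde X'\|_\infty$. The terms of the latter matrix that involve the drift have Frobenius norm $\lp m(1+\sqrt\eta)$. The remaining term is $Z^\top AZ'$, where $Z$ and $Z'$ collect the $Z_j$ of the two blocks. Two applications of the second bound in Lemma \ref{lem:freeze} give
\[
\|Z^\top AZ'\|_\infty\lp\|AZ\|_2+\sqrt m\|AZ\|_\infty\lp\sqrt m\|A\|_2+m\eta\lesssim mN .
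\]
With \eqref{eq:cross}, this proves the first part of \eqref{eq:goal}.

Finally, apply Lemma \ref{lem:gauss}(i) first to $c_0^{1/2}\widetilde X$, and then, given $\widetilde X$, to $\widetilde X^\top\widetilde X'$. This yields
\[
m\,s_q(c_0)\lp\sqrt m\,s_q(c_0^{1/2}\widetilde X)\lp s_q(\widetilde X^\top\widetilde X'),
\]
and the second part of \eqref{eq:goal} follows from \eqref{eq:cross}.
\end{proof}

\end{document}
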